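\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\spR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epslo}{\varepsilon_{\ell}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\bXX}{\bm{\mathcal X}}
\newcommand{\bQQ}{\bm{\mathcal Q}}
\newcommand{\bAA}{\bm{\mathcal A}}
\newcommand{\vX}{\bm X}
\newcommand{\vQ}{\bm Q}
\newcommand{\vU}{\bm U}
\newcommand{\vV}{\bm V}
\newcommand{\vW}{\bm W}
\newcommand{\vF}{\bm F}
\newcommand{\vN}{\bm N}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
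\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\BB}{\mathcal B}
\newcommand{\chol}{\texttt{chol}}
\newcommand{\PIPS}{\texttt{BCGS-PIPS+}\xspace}
\newcommand{\Fused}{\texttt{FusedQR}\xspace}
\newcommand{\Proxy}{\texttt{Proxy}\xspace}
\newcommand{\Prune}{\texttt{Prune}\xspace}

\title{A three-product Pythagorean variant of reorthogonalized\\
block classical Gram--Schmidt for very tall matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reorthogonalized block classical Gram--Schmidt multiplies by the current basis four times per block column, at a cost of about $4mn^2$ operations for an $m\times n$ matrix $X$. The Pythagorean variants of Carson, Lund, Ma, and Oktay attain $\bigO{\eps}$ loss of orthogonality with two synchronization points per block if $\bigO{\eps}\kappa^2(X)\le 1/2$, where $\eps$ is the unit roundoff. We show that the fourth product can be replaced by a sparse one. The resulting algorithm is deterministic, runs in one precision, and forms the orthonormal factor explicitly. It has one synchronization point per block when each block is available one step ahead. On $P$ nodes with at least $4n$ rows each, its loss of orthogonality and relative residual are $\bigO{\eps}$ for every input, of any rank, provided that $\eps$ is below an inverse polynomial in the dimensions. With $p$ blocks and $m/P\ge n^2$, it performs $\bigl(3+O(1/p+n\sqrt{P/m})\bigr)mn^2$ operations. Two of its three full products can be computed in a lower precision, which changes the residual bound but not the orthogonality bound. We also prove that three products per row tile are necessary for a deterministic orthogonalization step that accesses the basis through inexact products with its row tiles.
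\end{abstract}

\noindent\textbf{Keywords:} Gram--Schmidt algorithm, low-synchronization, loss of orthogonality, Carath\'eodory's theorem, mixed precision, query lower bound

\smallskip
\noindent\textbf{MSC:} 65F25, 65G50, 65Y20

\section{Introduction}\label{sec:intro}

Recent work on block classical Gram--Schmidt (BCGS) has reduced the communication that reorthogonalization requires, from four synchronization points per block column \cite{BarS13} to two \cite{CarLMO24} and then to one \cite{CarM24}. The arithmetic cost has stayed the same: each of these methods does twice the work of plain BCGS. In this paper we show that, for very tall matrices with many blocks, half of the extra work can be avoided. The device that saves the work also removes all assumptions on the condition number.

A \emph{block vector} is a matrix in $\spR^{m\times s}$ with $s\ll m$. Given
\[
 \bXX=\bmat{\vX_1&\cdots&\vX_p}\in\spR^{m\times n},\qquad n=ps,
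\]
we seek a factorization $\bXX=\bQQ\RR$ in which $\RR$ is upper triangular and $\bQQ$ has orthonormal columns. The matrix $\bQQ$ is to be formed explicitly, one block vector at a time.

The rows are distributed over $P$ nodes. A \emph{sync point} is one global reduction, that is, one traversal of a binary tree from the nodes to the root and back. As in \cite{CarLMO24,CarM24}, a block inner product and a tall-skinny QR factorization (TSQR) \cite{DemGHL12} each take one sync point. A \emph{full product} is a multiplication of the whole current basis, or of its transpose, by a matrix with $s$ columns. One full product per block costs at most $mn(n-s)$ operations in total. All operation counts refer to classical matrix multiplication.

Stability is measured by the \emph{loss of orthogonality} (LOO), the residual, and the Cholesky residual of the computed factors,
\[
 \norm{I-\bQQ^T\bQQ},\qquad \norm{\bQQ\RR-\bXX},\qquad
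 \norm{\RR^T\RR-\bXX^T\bXX}.
\]

Our starting point is the main result of Carson, Lund, Ma, and Oktay \cite{CarLMO24}. They analyze two reorthogonalized forms, \texttt{BCGS-PIP+} and \texttt{BCGS-PIPI+}, of the Pythagorean method of \cite{CarLR21}. Both have $\bigO{\eps}$ LOO and relative residuals if $\bigO{\eps}\kappa^2(\bXX)\le 1/2$ and the first block is factorized suitably. Carson and Ma \cite{CarM24} obtain the same conclusion with one sync point per block, or with two sync points under the weaker condition $\bigO{\eps}\kappa(\bXX)\le1/2$. Methods built on Householder transformations need no condition on $\bXX$. These include the two-stage method of He and Shao \cite{HeS26} and the single-reduction method \texttt{TreeTSPQR} of Dreier and Engwer \cite{DreE22}. All of these methods cost $4mn^2$ operations to leading order when the new block vectors are formed explicitly; see Table~\ref{tab:compare}.

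\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & Sync points per block & Operations & Condition on $\bXX$\\
\midrule
\texttt{BCGS2} \cite{BarS13} & 4 & $4mn^2$ & $\bigO{\eps}\kappa\le1$\\
\texttt{BCGS-PIP+}, \texttt{BCGS-PIPI+} \cite{CarLMO24} & 2 & $4mn^2$ & $\bigO{\eps}\kappa^2\le1$\\
\texttt{BCGSI+P-2S} \cite{CarM24} & 2 & $4mn^2$ & $\bigO{\eps}\kappa\le1$\\
\texttt{BCGSI+P-1S} \cite{CarM24} & 1 & $4mn^2$ & $\bigO{\eps}\kappa^2\le1$\\
Two-stage Householder \cite{HeS26} & $>1$ & $4mn^2$ & none\\
Householder \texttt{TreeTSPQR} \cite{DreE22} & 1 & $4mn^2$ & none\\
\PIPS (Theorem~\ref{thm:main}) & 1 & $3mn^2$ & none\\
\bottomrule
\end{tabular}
\caption{Deterministic block methods with $\bigO{\eps}$ LOO. The counts are leading terms for $p\gg1$ and $m/P\gg n^2$. The methods of \cite{CarM24} and \PIPS use $\vX_{k+1}$ while finishing block $k$.}
\label{tab:compare}
\end{table}

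A count near $3mn^2$ is known to be attainable by preconditioning. Randomized Cholesky QR \cite{Bal22} and reorthogonalized randomized Gram--Schmidt \cite{JanG25} use a random sketch, so their guarantees are probabilistic. The guarantee for LU-Cholesky QR \cite{TerOO20} depends on the conditioning of an LU factor. We know of no published deterministic method that reaches this count, at polynomial aspect ratios, with $\bigO{\eps}$ LOO for every input.

Section~\ref{sec:main} presents such a method, \PIPS, where \texttt{S+} stands for ``sparse reorthogonalization.'' Theorem~\ref{thm:main} gives all three $\bigO{\eps}$ bounds when $m/P\ge4n$ and $\eps$ is below an inverse polynomial in $m$ and $n$. The cost is $(3+o(1))mn^2$ as $p\to\infty$ and $m/(Pn^2)\to\infty$. Section~\ref{sec:mp} treats a two-precision variant. Section~\ref{sec:lower} proves that three products are necessary in a query model for one deterministic orthogonalization step, and Section~\ref{sec:conclusions} concludes. The rounding errors of the subroutines are bounded in the appendix.

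We use notation close to that of \cite{CarLMO24}. The first $k$ block vectors of $\bQQ$ form $\bQQ_k$, and likewise for $\bXX_k$. The matrix $\RR$ has $s\times s$ blocks $R_{ij}$, block columns $\RR_{1:k-1,k}$, and leading $ks\times ks$ submatrices $\RR_k$. We write $\norm{\cdot}$ for the 2-norm, $\normF{\cdot}$ for the Frobenius norm, and $\kappa$ for the 2-norm condition number. In the error analysis, the name of a variable denotes its computed value.

We assume the standard model of floating-point arithmetic \cite[Section~2.2]{Hig02}, without overflow or underflow. Computations repeated on several nodes are assumed to give identical results. The symbol $\bigO{\eps}$ denotes a quantity of norm at most $c(m,n)\eps$, where $c$ is a fixed polynomial that depends neither on $\bXX$ nor on the iteration. A hypothesis $\bigO{\eps}\le1$ thus involves only the dimensions and the precision. In operation counts, $O(\cdot)$ hides an absolute constant.

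\section{Stability of sparse reorthogonalization}\label{sec:main}

Consider one step in exact arithmetic. Let $\bQQ$ be the current basis, with $r$ columns, and let
\[
 \vV=\vX_k-\bQQ\bQQ^T\vX_k=\vU S,\qquad \bQQ^T\vU=\ZZ L
\]
be thin QR factorizations, so that $\ZZ$ is $r\times s$ and $S,L$ are $s\times s$. Three full products have been used so far. Reorthogonalization would use a fourth to form $\vU-(\bQQ\ZZ)L$.

We replace $\bQQ\ZZ$ by a sparse block vector $\vF$, called a \emph{proxy}, that satisfies
\begin{equation}\label{eq:proxy}
 \bmat{\bQQ&\vU&\vX_{k+1}}^T\vF=\bmat{\bQQ&\vU&\vX_{k+1}}^T\bQQ\ZZ,
 \qquad \vF^T\vF=\beta I,
\end{equation}
for a number $\beta$ fixed in advance. Then $\bQQ^T\vF=\ZZ$ and $\vU^T\vF=L^T$, so $\vW=\vU-\vF L$ satisfies
\begin{equation}\label{eq:pyth}
 \bQQ^T\vW=0,\qquad \vW^T\vW=I+(\beta-2)L^TL.
\end{equation}
Moreover, $\ZZ LS=\bQQ^T\vV=0$, so $\vW S=\vV$ and the factorization is preserved.

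The usual choice $\vF=\bQQ\ZZ$ has $\beta=1$, and \eqref{eq:pyth} is then the block Pythagorean identity of \cite{CarLR21}. Its right-hand side can be singular. For $\beta=2$, the matrix $I-\vF\vF^T$ is a block reflector \cite{SchP88}. We take $\beta$ much larger. This leaves room for $\vF$ to be sparse and keeps $\vW^T\vW$ bounded below by $I$. As Lemma~\ref{lem:step} will show, it also damps the errors inherited from earlier steps.

\subsection{\texttt{BCGS-PIPS+}}\label{sec:alg}

Each node holds $m_0=m/P\ge4n$ rows. It divides them into $g$ \emph{tiles} of at most $2m_0/g$ rows each, where $1\le g\le m_0$ is a parameter. Superscripts $[\nu]$ and $(t)$ select the rows on node $\nu$ and in tile $t$. We set
\begin{equation}\label{eq:beta}
 \beta=32\,n g^2P,\qquad \vX_{p+1}=0.
\end{equation}
For each tile, the node stores a matrix $\GG_t$ that approximates the Gram matrix of that tile of the current basis. The method is given as Algorithm~\ref{alg:main}.

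\begin{algorithm}[ht]
\caption{$[\bQQ,\RR]=\PIPS(\bXX)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,p$}
 \State $\vV=\vX_k-\bQQ_{k-1}\RR_{1:k-1,k}$ \Comment{one full product}\label{line:V}
 \State $[\vU,S,\TT,\YY,J]=\Fused(\vV,\bQQ_{k-1},\vX_{k+1})$ \Comment{two full products; sync point}
 \If{$k=1$}
  \State $\vQ_1=\vU$, \ $R_{11}=S$, \ $R_{12}=J$
 \Else
  \State $[\ZZ,L]=\texttt{HouseQR}(\TT)$
  \State $\vF^{[\nu]}=\Proxy(\ZZ)$ on each node $\nu$
  \State $M=\chol\bigl(I+(\beta-2)L^TL\bigr)$
  \State $\vQ_k=(\vU-\vF L)M^{-1}$, \ $R_{kk}=MS$
  \State $\RR_{1:k-1,k+1}=\YY$, \ $R_{k,k+1}=M^{-T}\bigl(J-L^T(\ZZ^T\YY)\bigr)$\label{line:next}
  \State on each tile, border $\GG_t$ by $\bigl(\TT_t-((\bQQ_{k-1}^{(t)})^T\vF^{(t)})L\bigr)M^{-1}$ and its transpose\label{line:gram}
 \EndIf
 \State on each tile, set the new diagonal block of $\GG_t$ to $(\vQ_k^{(t)})^T\vQ_k^{(t)}$
\EndFor
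\State \Return $\bQQ=\bQQ_p$, $\RR=\RR_p$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:next} recovers $\vQ_k^T\vX_{k+1}$ without communication. It adapts the recurrence of \cite{CarM24}, which in turn follows \cite{YamTH20}. The product with $\vF^{(t)}$ in line~\ref{line:gram} skips the zero entries of $\vF$. To describe the subroutines, we write $\bQQ=\bQQ_{k-1}$, $r=(k-1)s$, and $d=r+2s$.

\paragraph{\texttt{FusedQR}.}
This routine computes $\vV=\vU S$ by TSQR. In the same reduction it computes
\[
 \TT=\bQQ^T\vU,\qquad \YY=\bQQ^T\vX_{k+1},\qquad J=\vU^T\vX_{k+1}.
\]
It also leaves on each tile the contributions $\TT_t$ and $\YY_t$ of that tile to $\TT$ and $\YY$. Combining projection with a TSQR reduction is an idea found in \cite{DreE22}. The steps are as follows.
\begin{enumerate}
\item Each node computes a Householder factorization $\vV^{[\nu]}=\widehat{\vU}^{[\nu]}S_\nu$. On each of its tiles it computes $\widehat\TT_t=(\bQQ^{(t)})^T\widehat{\vU}^{(t)}$ and $\YY_t=(\bQQ^{(t)})^T\vX_{k+1}^{(t)}$. It sends $S_\nu$, the sum $\sum_t\YY_t$, and
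\[
 \BB_\nu=\bmat{\sum_t\widehat\TT_t\\ (\vX_{k+1}^{[\nu]})^T\widehat{\vU}^{[\nu]}}.
\]
\item A vertex that receives $(S',\BB')$ and $(S'',\BB'')$ computes the Householder factorization
\[
 \bmat{S'\\S''}=\bmat{H'\\H''}S
\]
and sets $\BB=\BB'H'+\BB''H''$. It also adds the partial sums of $\YY$. At the root, the two blocks of $\BB$ are $\TT$ and $J^T$.
\item On the way down, node $\nu$ receives $S,\TT,\YY,J$ and the product $H_\nu$ of the $H$-blocks on its path. It sets $\vU^{[\nu]}=\widehat{\vU}^{[\nu]}H_\nu$ and $\TT_t=\widehat\TT_tH_\nu$.
\end{enumerate}

\paragraph{\texttt{Prune}.}
Given $b_1,\dots,b_g\in\spR^d$, this routine finds weights $\alpha_t\ge0$, at most $d$ of them nonzero, such that $\sum_t\alpha_tb_t=\sum_tb_t$. It is the usual constructive proof of Carath\'eodory's theorem. Maalouf, Jubran, and Feldman \cite{MaaJF19} apply that theorem to sums over groups of rows in order to preserve a covariance matrix. A streaming implementation with QR updates appears in \cite{BelCN25}.

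Start with all $\alpha_t=1$, and stop if $g\le d$. Otherwise call the first $d+1$ indices \emph{active}. Let $B\in\spR^{(d+1)\times d}$ have the active $b_t^T$ as its rows, and compute a Householder factorization $B=\Omega\Lambda$ with $\Omega$ square. Then repeat the following $g-d$ times.
\begin{enumerate}
\item Let $z$ be the last column of $\Omega$, indexed by the active indices. Choose its sign so that the sum of its positive entries is at least the sum of the moduli of its negative entries.
\item Compute $\theta=\min_{z_t>0}\alpha_t/z_t$, attained at $t_*$. Replace each active $\alpha_t$ by $\max\{\alpha_t-\theta z_t,0\}$, and set $\alpha_{t_*}=0$.
\item If some index has not yet been active, let it replace $t_*$. Update $\Omega$ and $\Lambda$ by the Givens method for a rank-one change \cite[Section~6.5.1]{GolV13}.
\end{enumerate}
Each pass retires one index with weight zero. The total cost is $O(gd^2)$.

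\paragraph{\texttt{Proxy}.}
Algorithm~\ref{alg:proxy} builds the rows of $\vF$ on one node, without communication. Each column of $\bQQ\ZZ$ is evaluated on at most $d$ tiles and reweighted so that its inner products are preserved. The weights are found from the stored tile products, without reading the basis. A padding term on $r+4s$ rows then makes the local Gram matrix equal to $(\beta/P)I$. Summing over the nodes gives \eqref{eq:proxy}.

\begin{algorithm}[ht]
\caption{$\vF^{[\nu]}=\Proxy(\ZZ)$ on node $\nu$}\label{alg:proxy}
\begin{algorithmic}[1]
\State choose a power of two $\sigma$ so that the largest modulus in $\sigma\vX_{k+1}^{[\nu]}$ lies in $[1/2,1)$; take $\sigma=1$ if this block is zero
\State let $\bAA=\bmat{\bQQ^{[\nu]}&\vU^{[\nu]}&\sigma\vX_{k+1}^{[\nu]}}$ and $\KK_t=\bmat{\GG_t&\TT_t&\sigma\YY_t}^T$
\For{each column $\zeta$ of $\ZZ$}
 \State $\alpha=\Prune(\KK_1\zeta,\dots,\KK_g\zeta)$
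 \State set the corresponding column of $\vF_0$ to $\alpha_t\bQQ^{(t)}\zeta$ on tiles with $\alpha_t\ne0$, and to zero elsewhere
\EndFor
\State compute a Householder factorization of the first $r+4s$ rows of $\bmat{\bAA&\vF_0}$
\State let $\vN$ be the last $s$ columns of its square orthogonal factor, extended by zero rows
\State $D=\chol\bigl((\beta/P)I-\vF_0^T\vF_0\bigr)$
\State \Return $\vF^{[\nu]}=\vF_0+\vN D$
\end{algorithmic}
\end{algorithm}

The matrix $\bmat{\bAA&\vF_0}$ has $r+3s$ columns, so $\vN$ is orthogonal to all of them. When $\vX_k$ depends on the earlier blocks, the padding can supply the missing basis directions. Supplying such directions through a perturbation at the level of the rounding errors is an old idea \cite{DanGKS76,Ste08}. Here it requires no rank test, random vector, or repeated projection.

\subsection{Loss of orthogonality and residuals}\label{sec:bounds}

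Following the approach of \cite{CarLMO24}, we first express the bounds through constants that describe the local errors. Put
\[
 \omega_k=\normF{I-\bQQ_k^T\bQQ_k},\qquad \omega_0=0.
\]
Let $0<\delta\le\delta_X\le1/100$. For an iteration $k\ge2$, again with $\bQQ=\bQQ_{k-1}$, we assume
\begin{align}
 \vU S&=\vV+\Delta\vU, &&\normF{\Delta\vU}\le\delta\normF{\vV},\quad\normF{I-\vU^T\vU}\le\delta;\label{eq:U}\\
 \ZZ L&=\bQQ^T\vU+\Delta\TT, &&\normF{\Delta\TT}\le\delta,\quad\normF{I-\ZZ^T\ZZ}\le\delta;\label{eq:ZL}\\
 \bQQ^T\vF&=\bQQ^T\bQQ\ZZ+\Delta_1, &&\normF{\Delta_1}\le\delta;\label{eq:QF}\\
 \vU^T\vF&=\vU^T\bQQ\ZZ+\Delta_2, &&\normF{\Delta_2}\le\delta;\label{eq:UF}\\
 \vF^T\vF&=\beta I+\Delta_3, &&\normF{\Delta_3}\le\delta;\label{eq:FF}\\
 M^TM&=I+(\beta-2)L^TL+\Delta M, &&\normF{\Delta M}\le\delta;\label{eq:M}\\
 \vQ_kM&=\vU-\vF L+\Delta\vQ, &&\normF{\Delta\vQ}\le\delta;\label{eq:Q}\\
 R_{kk}&=MS+\Delta R, &&\normF{\Delta R}\le\delta\normF{S}.\label{eq:R}
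\end{align}
For the quantities that involve the input, we assume
\begin{align}
 \vV&=\vX_k-\bQQ\RR_{1:k-1,k}+\Delta\vV, &&\normF{\Delta\vV}\le\delta_X\normF{\vX_k};\label{eq:V}\\
 \YY&=\bQQ^T\vX_{k+1}+\Delta\YY, &&\normF{\Delta\YY}\le\delta_X\normF{\vX_{k+1}};\label{eq:Y}\\
 J&=\vU^T\vX_{k+1}+\Delta J, &&\normF{\Delta J}\le\delta_X\normF{\vX_{k+1}};\label{eq:J}\\
 \vF^T\vX_{k+1}&=\ZZ^T\bQQ^T\vX_{k+1}+\Delta_4, &&\normF{\Delta_4}\le\delta_X\normF{\vX_{k+1}};\label{eq:XF}\\
 M^TR_{k,k+1}&=J-L^T\ZZ^T\YY+\Delta_5, &&\normF{\Delta_5}\le\delta_X\normF{\vX_{k+1}}.\label{eq:next}
\end{align}
For $k=1$ we have $\vV=\vX_1$ and assume only \eqref{eq:U} and \eqref{eq:J}. Lemma~\ref{lem:fp} will verify these relations in floating-point arithmetic. No terms of higher order are discarded below.

\begin{lemma}\label{lem:step}
Fix $k\ge2$. If $\omega_{k-1}\le1/2$ and \eqref{eq:U}--\eqref{eq:Q} hold, then $\norm{L}\le2$, $\norm{M^{-1}}\le1.01$, and
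\begin{equation}\label{eq:step}
 \normF{\bQQ^T\vQ_k}\le\frac{2\omega_{k-1}}{\sqrt{\beta-2}}+6\delta,
 \qquad \normF{I-\vQ_k^T\vQ_k}\le30\delta.
\end{equation}
\end{lemma}

\begin{proof}
We have $\norm{\bQQ}\le1.23$, and the singular values of $\vU$ and $\ZZ$ lie in $[0.99,1.01]$. Hence \eqref{eq:ZL} gives $\norm{L}\le2$. By \eqref{eq:M},
\[
 M^TM\succeq(1-\delta)I+(\beta-2)L^TL.
\]
Both terms on the right are positive semidefinite, so
\begin{equation}\label{eq:damp}
 \norm{M^{-1}}^2\le\frac1{1-\delta},\qquad
 \norm{LM^{-1}}\le\frac1{\sqrt{\beta-2}}.
\end{equation}
Multiplying \eqref{eq:Q} by $\bQQ^T$ and substituting \eqref{eq:ZL} and \eqref{eq:QF} yields
\[
 \bQQ^T\vQ_k=(I-\bQQ^T\bQQ)\ZZ LM^{-1}
 +\bigl(\bQQ^T\Delta\vQ-\Delta\TT-\Delta_1L\bigr)M^{-1}.
\]
The last bracket has Frobenius norm at most $5\delta$. With \eqref{eq:damp}, this proves the first bound in \eqref{eq:step}.

Next, \eqref{eq:ZL} and \eqref{eq:UF} give $\vU^T\vF=L^T+\Delta_6$, where
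\[
 \Delta_6=L^T(\ZZ^T\ZZ-I)-\Delta\TT^T\ZZ+\Delta_2,\qquad\normF{\Delta_6}\le5\delta.
\]
Let $\vW=\vU-\vF L$, formed exactly. By \eqref{eq:FF} and \eqref{eq:M},
\[
 \vW^T\vW-M^TM=(\vU^T\vU-I)-\Delta_6L-L^T\Delta_6^T+L^T\Delta_3L-\Delta M,
\]
which has Frobenius norm at most $26\delta$. Thus $\widetilde{\vW}=\vW M^{-1}$ satisfies $\normF{I-\widetilde{\vW}^T\widetilde{\vW}}\le27\delta$ and $\norm{\widetilde{\vW}}\le1.13$. Since $\normF{\vQ_k-\widetilde{\vW}}\le1.01\delta$,
\[
 \normF{I-\vQ_k^T\vQ_k}\le27\delta+2(1.13)(1.01)\delta+(1.01\delta)^2\le30\delta.\qedhere
\]
\end{proof}

For nearly dependent blocks, $L$ need not be small, and the proxy can change $\vU$ substantially. The residual remains small because the change enters it only through $LS$.

\begin{lemma}\label{lem:res}
Suppose that \eqref{eq:U}--\eqref{eq:next} hold in iterations $1,\dots,k$ and that $\omega_{k-1}\le1/2$. Then
\begin{align}
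 \normF{\RR_{1:k,k+1}-\bQQ_k^T\vX_{k+1}}&\le10\delta_X\normF{\vX_{k+1}},\label{eq:coef}\\
 \normF{\bQQ_k\RR_{1:k,k}-\vX_k}&\le\sqrt\beta\,(21\delta_X+3\omega_{k-1})\normF{\vX_k}.\label{eq:res}
\end{align}
\end{lemma}

\begin{proof}
For $k=1$, the claims follow from \eqref{eq:U} and \eqref{eq:J}. Let $k\ge2$. By \eqref{eq:Q} and \eqref{eq:Y}--\eqref{eq:next},
\[
 M^T(R_{k,k+1}-\vQ_k^T\vX_{k+1})
 =\Delta J-L^T\ZZ^T\Delta\YY+\Delta_5+L^T\Delta_4-\Delta\vQ^T\vX_{k+1}.
\]
The right-hand side has Frobenius norm at most $9\delta_X\normF{\vX_{k+1}}$. Together with \eqref{eq:Y}, $\norm{M^{-1}}\le1.01$, and $1+9.09^2\le100$, this gives \eqref{eq:coef}.

The sequence $\omega_j$ is nondecreasing, so \eqref{eq:coef} also holds for $k-1$. Since $\norm{I-\bQQ\bQQ^T}\le1$, it follows from \eqref{eq:V} and \eqref{eq:U} that $\RR_{1:k-1,k}$, $\vV$, and $S$ all have Frobenius norm at most $2\normF{\vX_k}$. Combining \eqref{eq:U}, \eqref{eq:ZL}, and \eqref{eq:V} gives
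\begin{align*}
 \ZZ LS={}&(\bQQ^T\vX_k-\RR_{1:k-1,k})+(I-\bQQ^T\bQQ)\RR_{1:k-1,k}\\
 &+\bQQ^T(\Delta\vV+\Delta\vU)+\Delta\TT S.
\end{align*}
Therefore $\normF{\ZZ LS}\le(18\delta_X+2\omega_{k-1})\normF{\vX_k}$. Using $\norm{\vF}\le1.01\sqrt\beta$ and $\sigma_{\min}(\ZZ)\ge0.99$, we obtain
\[
 \normF{\vF LS}\le1.03\sqrt\beta\,(18\delta_X+2\omega_{k-1})\normF{\vX_k}.
\]
Finally, \eqref{eq:U} and \eqref{eq:Q}--\eqref{eq:V} give
\[
 \bQQ_k\RR_{1:k,k}-\vX_k=-\vF LS+\Delta\vV+\Delta\vU+\Delta\vQ S+\vQ_k\Delta R.
\]
The last four terms contribute at most $9\delta_X\normF{\vX_k}$. As $9\le2\sqrt\beta$, this proves \eqref{eq:res}.
\end{proof}

\begin{theorem}\label{thm:general}
Let $k\le p$. Suppose that \eqref{eq:U}--\eqref{eq:next} hold in iterations $1,\dots,k$, with $\delta\le\delta_X\le1/100$ and $\delta\sqrt p\le1/100$. Then
\begin{align}
 \normF{I-\bQQ_k^T\bQQ_k}&\le43\sqrt k\,\delta,\label{eq:genLOO}\\
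 \normF{\bQQ_k\RR_k-\bXX_k}&\le\sqrt\beta\,\bigl(21\delta_X+129\sqrt k\,\delta\bigr)\normF{\bXX_k}.\label{eq:genres}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:beta}, $\beta-2\ge30p$. We show by induction on $j\le k$ that
\begin{equation}\label{eq:induction}
 \omega_j^2\le1044\,j\delta^2\Bigl(1+\frac{16}{30p}\Bigr)^j.
\end{equation}
Since $1044e^{16/30}<43^2$, this inequality implies $\omega_j\le43\sqrt j\,\delta\le1/2$. It holds for $j=1$ because $\omega_1\le\delta$. If it holds for $j-1$, then Lemma~\ref{lem:step} applies and gives
\begin{align*}
 \omega_j^2&=\omega_{j-1}^2+2\normF{\bQQ_{j-1}^T\vQ_j}^2+\normF{I-\vQ_j^T\vQ_j}^2\\
 &\le\Bigl(1+\frac{16}{\beta-2}\Bigr)\omega_{j-1}^2+(144+900)\delta^2.
\end{align*}
This proves \eqref{eq:induction} and hence \eqref{eq:genLOO}. Squaring \eqref{eq:res} and summing over the block columns gives \eqref{eq:genres}.
\end{proof}

We now turn to floating-point arithmetic. In preparation for Section~\ref{sec:mp}, we allow line~\ref{line:V} and the tile products $\YY_t$ to use a unit roundoff $\epslo\ge\eps$, with their operands rounded to that precision. Everything else uses $\eps$. The next lemma is proved in Appendix~\ref{app}.

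\begin{lemma}\label{lem:fp}
There is a polynomial $c=c(m,n)$ with the following property. Let $m/P\ge4n$ and $c\epslo\le1/100$. Suppose that iterations $1,\dots,k-1$ of Algorithm~\ref{alg:main} have been completed, with $\omega_{k-1}\le1/2$ and $\normF{\RR_{1:k-1,k}}\le2\normF{\vX_k}$. Then iteration $k$ does not break down, and \eqref{eq:U}--\eqref{eq:next} hold with $\delta=c\eps$ and $\delta_X=c\epslo$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\bXX\in\spR^{m\times n}$ have any rank. Suppose that $m/P\ge4n$ and that \PIPS runs in one precision with $\bigO{\eps}\le1$.
\begin{enumerate}
\item[(a)] The algorithm does not break down, and for all $k\le p$,
\begin{gather*}
 \norm{I-\bQQ_k^T\bQQ_k}\le\bigO{\eps},\qquad
 \norm{\bQQ_k\RR_k-\bXX_k}\le\bigO{\eps}\norm{\bXX_k},\\
 \norm{\RR_k^T\RR_k-\bXX_k^T\bXX_k}\le\bigO{\eps}\norm{\bXX_k}^2.
\end{gather*}
\item[(b)] It has $p$ sync points, with messages of $O(ns)$ words. Iteration $k$ reads no input beyond $\vX_{k+1}$.
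\item[(c)] If also $m/P\ge n^2$ and $g=\lceil\sqrt{m/P}\,\rceil$, then the total number of arithmetic operations is at most
\[
 3mn^2+O\bigl(mns+n^3\sqrt{mP}\bigr)
 =\Bigl(3+O\bigl(1/p+n\sqrt{P/m}\bigr)\Bigr)mn^2,
\]
and the workspace is $O(ms+n^2\sqrt{mP})$ words.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\delta=\delta_X=c\eps$, with $c$ from Lemma~\ref{lem:fp}, and assume $100\sqrt n\,c\eps\le1$. The hypotheses of Lemma~\ref{lem:fp} hold trivially for $k=1$. Suppose that they hold through iteration $k$. Then Theorem~\ref{thm:general} gives $\omega_k\le1/2$, and \eqref{eq:coef} gives $\normF{\RR_{1:k,k+1}}\le2\normF{\vX_{k+1}}$. Thus they hold in iteration $k+1$ as well. The first two bounds now follow from Theorem~\ref{thm:general}, since $\beta$ is bounded by a polynomial in $m$ and $n$.

For the third bound, write $\bQQ_k\RR_k=\bXX_k+\Delta$. Then $\norm{\RR_k}\le\sqrt2\,\norm{\bXX_k+\Delta}$, and
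\[
 \RR_k^T\RR_k-\bXX_k^T\bXX_k
 =\bXX_k^T\Delta+\Delta^T\bXX_k+\Delta^T\Delta+\RR_k^T(I-\bQQ_k^T\bQQ_k)\RR_k.
\]
Each term on the right is $\bigO{\eps}\norm{\bXX_k}^2$.

(b) Only \Fused communicates. It is called once per iteration, and each of its messages consists of a bounded number of matrices with $s$ columns and at most $n$ rows. The last claim is visible in Algorithm~\ref{alg:main}.

(c) In iteration $k$, line~\ref{line:V}, the products $\widehat\TT_t$, and the products $\YY_t$ each cost at most $2mrs$ operations over all nodes. Their total over all iterations is at most $3mn(n-s)$. Since $d\le2n$, the remaining work in one iteration is bounded as follows.
\begin{itemize}
\item Operations that involve only $m\times s$ and $s\times s$ matrices cost $O(ms^2)$.
\item On each node, a column of $\vF_0$ has at most $2dm_0/g$ nonzero entries. Forming these columns and multiplying by them in line~\ref{line:gram} costs $O(mn^2s/g)$ over all nodes.
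\item The products $\KK_t\zeta$, the calls to \Prune, and the other small operations on tiles, nodes, and tree vertices cost $O(Pgn^2s)$.
\item The padding, including its contribution to line~\ref{line:gram}, costs $O(Pn^3)$.
\end{itemize}
Summing over $p$ iterations gives $O(mns+mn^3/g+Pgn^3+Pn^4)$. For the stated $g$ and $m/P\ge n^2$, each of the last three terms is $O(n^3\sqrt{mP})$. The workspace consists of a bounded number of block vectors and $O(n^2)$ words per tile.
\end{proof}

\begin{remark}
The one-step estimate for \texttt{BCGS-PIPI+} in \cite[Theorem~2]{CarLMO24} multiplies the previous LOO by $17$, so iterating it directly gives a constant exponential in $p$. In Theorem~\ref{thm:general}, the factor $(\beta-2)^{-1/2}$ from \eqref{eq:damp} limits the accumulation to $\sqrt p$. The price is the factor $\sqrt\beta$ in the residual bound, which is $O(\sqrt{mn})$ for the choice of $g$ in part~(c). We have not tried to minimize the polynomial $c$.
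\end{remark}

\begin{remark}
In some applications $\vX_{k+1}$ is available only after $\vQ_k$ has been formed. One can then pass zero in its place and compute $\RR_{1:k,k+1}=\bQQ_k^T\vX_{k+1}$ separately. This product replaces the products $\YY_t$, and it satisfies \eqref{eq:coef} directly. Parts (a) and (c) of Theorem~\ref{thm:main} remain valid, with $2p-1$ sync points, the same number as \texttt{BCGS-PIPI+}.
\end{remark}

\section{A mixed-precision variant}\label{sec:mp}

The two-precision methods of \cite[Section~3]{CarLMO24} store the basis in the lower precision and use the higher one for the Pythagorean steps. Their bounds are $\bigO{\epslo}$ and require $\bigO{\epslo}\kappa^2(\bXX)\le1$. For \PIPS, a different division of the work is natural, because $\delta_X$ does not appear in \eqref{eq:genLOO}. We store the basis in the higher precision, keep a rounded copy, and use that copy for the first projection.

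\begin{corollary}\label{cor:mp}
Let $m/P\ge4n$, $\eps\le\epslo$, and $\bigO{\epslo}\le1$. Run \PIPS with line~\ref{line:V} and the products $\YY_t$ in precision $\epslo$, and with everything else in precision $\eps$. Then, for every $\bXX$, the algorithm does not break down, and for all $k\le p$,
\[
 \norm{I-\bQQ_k^T\bQQ_k}\le\bigO{\eps},\qquad
 \norm{\bQQ_k\RR_k-\bXX_k}\le\bigO{\epslo}\norm{\bXX_k}.
\]
Under the assumptions of Theorem~\ref{thm:main}(c), at most $mn^2+O(mns+n^3\sqrt{mP})$ operations use the higher precision.
\end{corollary}

\begin{proof}
Repeat the induction in Theorem~\ref{thm:main}(a) with $\delta=c\eps$, $\delta_X=c\epslo$, and $100\sqrt n\,c\epslo\le1$. Of the three full products counted in part~(c), only the one that forms the $\widehat\TT_t$ uses the higher precision.
\end{proof}

For $p\gg1$ and $m/P\gg n^2$, the high-precision work is thus asymptotically the cost of forming $\bQQ^T\bQQ$ once.

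\section{A lower bound on the number of products}\label{sec:lower}

We now ask whether another of the full products could be made sparse. We consider a single orthogonalization step and allow all computation other than products with the basis to be exact and free.

Let $r\ge2s+1$ and $h\ge r+2s+1$. The basis $\bQQ\in\spR^{Nh\times r}$ has orthonormal columns and consists of $N$ tiles $\bQQ^{(t)}\in\spR^{h\times r}$. An algorithm receives $\vX\in\spR^{Nh\times s}$ and the exact Gram matrices of all tiles. It obtains further information about $\bQQ$ only through \emph{queries}, which it may choose adaptively:
\begin{itemize}
\item an \emph{update query} returns $\bQQ^{(t)}B$ for a chosen $t$ and $B\in\spR^{r\times s}$;
\item an \emph{inner-product query} returns $(\bQQ^{(t)})^TW$ for a chosen $t$ and $W\in\spR^{h\times s}$.
\end{itemize}
An answer is \emph{admissible} if the error in each column is at most $\eps\norm{\bQQ^{(t)}}$ times the norm of the corresponding column of $B$ or $W$. The algorithm must return a block vector $\widehat{\vQ}$ with orthonormal columns, together with $Y\in\spR^{r\times s}$ and $R\in\spR^{s\times s}$, such that
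\begin{equation}\label{eq:task}
 \norm{\bQQ^T\widehat{\vQ}}\le C\eps,\qquad
 \norm{\vX-\bQQ Y-\widehat{\vQ}R}\le C\eps\norm{\vX}.
\end{equation}
Exact orthonormality within $\widehat{\vQ}$ is a harmless requirement, since a nearly orthonormal block can be orthonormalized for free.

\begin{theorem}\label{thm:lower}
Let $C\ge1$ and $0<\eps\le(400C^2N^4)^{-2}$. Suppose that a deterministic algorithm in this model satisfies \eqref{eq:task} for all inputs with $\kappa(\bmat{\bQQ&\vX})\le64CN$ and all admissible answers. Then there is such an input on which, given exact answers, it queries every tile at least three times.
\end{theorem}

\begin{proof}
Put $\rho=1/(16CN)$, $\gamma=\sqrt{1-\rho^2}$, and $\eta=3CN\sqrt\eps$. The assumption on $\eps$ implies
\begin{equation}\label{eq:small}
 4CN\eps\le\sqrt\eps\le\rho/2,\qquad \eta<1/2,\qquad 8N^2\eta<\rho.
\end{equation}

\emph{A family of inputs.}
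Let $\Theta=\{j/(2N):j=1,\dots,2N\}$. For $\theta\in\Theta$, define in $\spR^h$
\begin{gather*}
 u_\theta=\cos\theta\,e_{s+1}+\sin\theta\,e_{s+2},\qquad
 u_\theta^\perp=-\sin\theta\,e_{s+1}+\cos\theta\,e_{s+2},\\
 E_0=[e_1,\dots,e_s],\quad U_\theta=[u_\theta,e_{s+3},\dots,e_{2s+1}],\quad
 E_1=[e_{2s+2},\dots,e_{r+s+1}].
\end{gather*}
Let $\Gamma_\theta$ be the rotation of $\spR^r$ in coordinates $1$ and $s+1$ that maps $e_1$ to $f_\theta=\cos(\rho\theta)e_1+\sin(\rho\theta)e_{s+1}$. Set
\[
 \Omega_\theta=\bmat{\gamma E_0-\rho U_\theta&E_1}\Gamma_\theta^T,\qquad
 V_\theta=\rho E_0+\gamma U_\theta.
\]
The columns of $\bmat{\Omega_\theta&V_\theta&u_\theta^\perp}$ are orthonormal, and $(I-\Omega_\theta\Omega_\theta^T)E_0=\rho V_\theta$.

For $(\theta_1,\dots,\theta_N)\in\Theta^N$, take
\[
 \bQQ^{(t)}=\Omega_{\theta_t}/\sqrt N,\qquad \vX^{(t)}=E_0/\sqrt N.
\]
Then $\vX$ has orthonormal columns. Neither $\vX$ nor the tile Gram matrices depend on the angles. Furthermore,
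\[
 Y_*:=\bQQ^T\vX=\gamma[f,e_2,\dots,e_s],\qquad f=\frac1N\sum_tf_{\theta_t}.
\]
The columns of $Y_*$ are mutually orthogonal and $\cos\rho\le\norm f\le1$. Hence the singular values of $\vX-\bQQ Y_*$ lie in $[\rho,\sqrt2\rho]$.

Let $\bQQ'$ be any basis with orthonormal columns and $\norm{\bQQ'-\bQQ}\le\rho/2$. Every unit vector in the range of $\vX$ is at distance at least $\rho/2$ from the range of $\bQQ'$. With $\tau=\norm{\bQQ'^T\vX}$, we therefore have
\begin{equation}\label{eq:kappa}
 \kappa(\bmat{\bQQ'&\vX})=\frac{1+\tau}{\sqrt{1-\tau^2}}\le\frac4\rho=64CN.
\end{equation}

\emph{Indistinguishable perturbations.}
Run the algorithm on one of these inputs with exact answers. Fix a tile $t$, and write $\theta=\theta_t$ and $\Omega=\Omega_\theta$. Projecting the residual in \eqref{eq:task} onto the orthogonal complement of the range of $\bQQ$, and then onto that range, gives
\[
 \norm R\le\frac{\sqrt2\rho+C\eps}{1-C\eps}\le2\rho,\qquad \norm{Y-Y_*}\le2C\eps.
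\]
If $u\in\spR^h$ is a unit vector with $\Omega^Tu=0$, multiplying tile $t$ of the residual by $u^T$ gives
\begin{equation}\label{eq:uV}
 \norm{u^TV_\theta}\le2\sqrt N\,\norm{u^T\widehat{\vQ}^{(t)}}+\sqrt N\,C\eps/\rho.
\end{equation}

Call $(a,u,\varphi)$ a \emph{test} if it has the following properties:
\begin{itemize}
\item $a\in\spR^r$ is a unit vector orthogonal to all columns of the update queries on tile $t$;
\item $u\in\spR^h$ is a unit vector with $\Omega^Tu=0$, and $0<\varphi\le\sqrt\eps$;
\item $\varphi|u^Tw|\le\eps\norm w/2$ for every column $w$ of the inner-product queries on tile $t$.
\end{itemize}
Given a test, form $\bQQ_\pm$ by replacing $\Omega$ in tile $t$ with
\[
 \Omega_\pm=\Omega+\bigl(\pm\sin\varphi\,u+(\cos\varphi-1)\Omega a\bigr)a^T.
\]
These matrices have orthonormal columns, so the tile Gram matrices do not change. Also $\norm{\bQQ_\pm-\bQQ}\le\varphi$, so \eqref{eq:kappa} applies. The exact answers to the update queries do not change. For a column $w$ of an inner-product query on tile $t$,
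\[
 \norm{(\Omega_\pm-\Omega)^Tw}\le\varphi|u^Tw|+\varphi^2\norm w/2\le\eps\norm w.
\]
The answers already given are thus admissible for both $\bQQ_+$ and $\bQQ_-$. The same output must satisfy \eqref{eq:task} for both. As $\Omega_+-\Omega_-=2\sin\varphi\,ua^T$, subtraction gives
\[
 \sin\varphi\,\norm{u^T\widehat{\vQ}^{(t)}}\le C\eps\sqrt N,\qquad
 \sin\varphi\,\norm{a^TY}\le C\eps\sqrt N.
\]
Now use \eqref{eq:uV}, $\norm{Y-Y_*}\le2C\eps$, $\sin\varphi\ge0.9\varphi$, and $\varphi\le\rho/2$. Every test satisfies
\begin{equation}\label{eq:test}
 \max\bigl\{\norm{u^TV_\theta},\norm{a^TY_*}\bigr\}\le3CN\eps/\varphi.
\end{equation}

\emph{A tile with at most two queries.}
Suppose that tile $t$ receives at most two queries, hence at most $2s$ query columns. Since $r>2s$, some unit vector $a$ is orthogonal to all update columns. Since $h-r>2s$, some unit vector $u$ is orthogonal to the range of $\Omega$ and to all inner-product columns. Any such pair forms a test with $\varphi=\sqrt\eps$. Consequently,
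\begin{equation}\label{eq:align}
 \norm{a^TY_*}\le\eta\ \text{ for every such }a,\qquad
 \norm{u^TV_\theta}\le\eta\ \text{ for every such }u.
\end{equation}
Both $\norm{Y_*}$ and $\norm{V_\theta}$ exceed $\eta$. There must therefore be exactly one update query $B$ and one inner-product query $W$.

The range of $(I-\Omega\Omega^T)W$ has dimension at most $s$. By \eqref{eq:align}, every unit vector in the range of $V_\theta$ is within distance $\eta<1$ of it. The two subspaces thus have equal dimension, and the sine of their largest principal angle is at most $\eta$. Since $u_\theta^\perp$ is orthogonal to $\Omega$ and $V_\theta$,
\begin{equation}\label{eq:wperp}
 |(u_\theta^\perp)^Tw|\le\eta\norm w\quad\text{for every column $w$ of $W$}.
\end{equation}
Next take $u=V_\theta e_1=\rho e_1+\gamma u_\theta$ and $\varphi=4CN\eps$. These cannot belong to a test, because \eqref{eq:test} would give $1\le3/4$. Some column $w$ therefore has $|u^Tw|>2\rho\norm w$, and so
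\begin{equation}\label{eq:wbig}
 |u_\theta^Tw|>\rho\norm w\quad\text{for some column $w$ of $W$}.
\end{equation}

\emph{Counting.}
Fix all angles except $\theta_t$. We claim that at most one value of $\theta_t$ leads to at most two queries on tile $t$. Suppose that $\theta<\theta'$ both do. The two runs agree until tile $t$ is first queried, so that first query is the same in both.

If it is the inner-product query, choose $w$ as in \eqref{eq:wbig} for $\theta$. We have
\[
 u_{\theta'}^\perp=\cos(\theta'-\theta)u_\theta^\perp-\sin(\theta'-\theta)u_\theta.
\]
Applying \eqref{eq:wperp} to both runs gives $\rho\sin(\theta'-\theta)\le2\eta$. Since $\sin(\theta'-\theta)\ge1/(4N)$, this contradicts \eqref{eq:small}.

If it is the update query, choose a unit vector $a$ that is supported on the first $s+1$ coordinates and orthogonal to the columns of $B$. Let $f$ and $f'$ be the averages in the two runs. Applying \eqref{eq:align} to both runs shows that the matrix $\gamma[f,f',e_2,\dots,e_s]$, restricted to those coordinates, has smallest singular value at most $2\eta$. On the other hand, let $\theta_1,\dots,\theta_N$ be the angles of the first run. In coordinates $1$ and $s+1$,
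\[
 \det[f,f']=\frac1{N^2}\sum_{j=1}^N
 \bigl(\sin(\rho(\theta'-\theta_j))-\sin(\rho(\theta-\theta_j))\bigr)
 \ge\frac{\rho\cos\rho}{2N^2}.
\]
Since $\norm{[f,f']}\le\sqrt2$, that singular value is at least $\rho/(4N^2)$. This again contradicts \eqref{eq:small} and proves the claim.

For each tile, then, at most a fraction $1/(2N)$ of the inputs leads to fewer than three queries on that tile. At least half of the inputs therefore lead to three or more queries on all $N$ tiles.
\end{proof}

\begin{remark}
One iteration of \PIPS, with $P=1$, $g=N$, and the coefficients $\bQQ^T\vX$ computed directly, fits this model when $Nh\ge4(r+s)$. Its three full products take $3N$ queries. The sparse columns take at most $sd$ more, and reading the rows used for padding takes at most $r+4s$. The analysis uses only normwise error bounds for these products. Hence, for $\bigO{\eps}\le1$, it satisfies \eqref{eq:task} with $C$ polynomial in the dimensions and with $3N+O(rs)$ queries. For such $C$ and sufficiently small $\eps$, the leading constant $3$ is therefore optimal when $N\gg rs$. The hard inputs have condition number bounded independently of $\eps$, so the lower bound applies even under the hypothesis $\bigO{\eps}\kappa^2\le1/2$.
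\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} concerns one step in the stated query model. It is not a lower bound on the arithmetic complexity of QR factorization. In particular, it does not cover fast matrix multiplication, implicit representations of the new block, or access to the basis in higher precision.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The second update in reorthogonalized BCGS only has to reproduce a small set of inner products, and a sparse block vector can do so. Padding that block vector to a prescribed norm yields a Pythagorean identity whose right-hand side is always positive definite. For $m/P\ge4n$ and $\bigO{\eps}\le1$, the resulting algorithm has the three $\bigO{\eps}$ bounds of \cite{CarLMO24} with no assumption on $\kappa(\bXX)$. It needs one sync point per block if the input is available one block ahead. For $p\gg1$ and $m/P\gg n^2$, it lowers the leading cost from $4mn^2$ to $3mn^2$, and its three full products are necessary in the model of Section~\ref{sec:lower}.

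These results are theoretical, and we report no numerical experiments. The lower-order work is substantial unless $m/P$ is much larger than $n^2$, so an implementation would be needed to determine when the saving reduces run time. We also do not know whether the same leading cost and guarantees are attainable when only $m/P\gg n$.

\appendix
\section{Rounding errors in the subroutines}\label{app}

We use the following standard facts from \cite{Hig02}, each valid when $\bigO{\eps}\le1$.
\begin{enumerate}
\item[(F1)] A computed product $AB$ has error $\bigO{\eps}\norm A\norm B$ (Section~3.5).
\item[(F2)] Let $A$ have at least as many rows as columns, and any rank. The computed Householder factors, thin or full, satisfy $\norm{I-Q^TQ}\le\bigO{\eps}$ and $\norm{A-QR}\le\bigO{\eps}\norm A$ (Theorem~19.4 and the discussion after it).
\item[(F3)] Cholesky factorization of a symmetric positive definite $A$ with $\bigO{\eps}\kappa(A)\le1$ runs to completion, and $\norm{R^TR-A}\le\bigO{\eps}\norm A$ (Theorems~10.3 and~10.7).
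\item[(F4)] The computed solution of a triangular system $Rx=b$ satisfies $(R+\Delta R)x=b$ with $\norm{\Delta R}\le\bigO{\eps}\norm R$ (Theorem~8.5).
\item[(F5)] Applying polynomially many computed Givens rotations to $A$ gives $\Gamma(A+\Delta A)$ with $\norm{\Delta A}\le\bigO{\eps}\norm A$. Here $\Gamma$ is orthogonal and depends only on the rotations (Lemma~19.9).
\end{enumerate}
The parameters $s,p,P,g,d,\beta$ are bounded by polynomials in $m$ and $n$, so fixed powers of them can be absorbed into $\bigO{\eps}$.

\subsection{\texttt{Prune}}

\begin{lemma}\label{lem:prune}
Let $\mu=\normF{[b_1,\dots,b_g]}$ and $\bigO{\eps}\le1$. The weights computed by \Prune are nonnegative, at most $d$ of them are nonzero, and
\[
 \sum_t\alpha_t\le2g,\qquad
 \Bigl\lVert\sum_t\alpha_tb_t-\sum_tb_t\Bigr\rVert\le\bigO{\eps}\mu.
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $g\le d$. Otherwise, we first control the updated factorization. Let $a=\norm{I-\Omega^T\Omega}=\norm{I-\Omega\Omega^T}$ and $b=\norm{B-\Omega\Lambda}$. By (F2), initially $a\le\bigO{\eps}$ and $b\le\bigO{\eps}\mu$.

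An exchange replaces $B$ by $B+ey^T$, where $e$ is a coordinate vector and $\norm y\le2\mu$. The update uses at most $2d$ rotations to triangularize $\Lambda+(\Omega^Te)y^T$. As long as $a\le1/2$ and $b\le\mu/2$, we have $\norm\Lambda\le3\mu$. By (F5), the new factors are then
\[
 (\Omega+\bigO{\eps})\Gamma^T\quad\text{and}\quad
 \Gamma\bigl(\Lambda+\Omega^Tey^T+\bigO{\eps}\mu\bigr)
\]
for an orthogonal $\Gamma$. One update thus increases $a$ by at most $\bigO{\eps}$ and $b$ by at most $(2a+\bigO{\eps})\mu$. There are fewer than $g$ updates, so $a\le\bigO{\eps}$ and $b\le\bigO{\eps}\mu$ throughout. The last row of $\Lambda$ is zero. In every pass we therefore have
\[
 1/2\le\norm z\le2,\qquad \norm{B^Tz}\le\bigO{\eps}\mu.
\]

Let $z_+$ and $z_-$ be the exact sums of the moduli of the positive and negative entries of $z$. Both are computed with relative error $\bigO{\eps}$, so the choice of sign ensures $z_-\le(1+\bigO{\eps})z_+$. In particular, $z_+\ge1/6$, and $\theta$ is well defined.

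For $z_t>0$ we have $\theta z_t\le(1+\eps)\alpha_t$. Thus $\theta z_+\le(1+\eps)\norm\alpha_1$ and $\theta\le7\norm\alpha_1$. Also $\theta z_{t_*}=(1+\bigO{\eps})\alpha_{t_*}$. Clipping negative weights and zeroing $\alpha_{t_*}$ therefore change each affected weight by only $\bigO{\eps}\alpha_t$. Extending $z$ by zeros, we can write the new weights as
\[
 \alpha'=\alpha-\theta z+\xi\ge0,\qquad\norm\xi_1\le\bigO{\eps}\norm\alpha_1.
\]
It follows that
\begin{gather*}
 \norm{\alpha'}_1\le\norm\alpha_1+\theta(z_--z_+)+\norm\xi_1\le(1+\bigO{\eps})\norm\alpha_1,\\
 \Bigl\lVert\sum_t(\alpha'_t-\alpha_t)b_t\Bigr\rVert
 \le\theta\norm{B^Tz}+\mu\norm\xi_1\le\bigO{\eps}\mu\norm\alpha_1.
\end{gather*}
Initially $\norm\alpha_1=g$, and there are fewer than $g$ passes. This proves both bounds. The $g-d$ retired weights are exactly zero.
\end{proof}

\subsection{\texttt{FusedQR}}

\begin{lemma}\label{lem:fused}
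Let $\norm{\bQQ}\le2$ and $\bigO{\epslo}\le1$. For any $\vV$, the output of \Fused satisfies
\begin{gather*}
 \vU^T\vU=I+\bigO{\eps},\qquad \vU S=\vV+\bigO{\eps}\normF{\vV},\\
 \TT=\bQQ^T\vU+\bigO{\eps},\qquad \TT_t=(\bQQ^{(t)})^T\vU^{(t)}+\bigO{\eps},\\
 J=\vU^T\vX_{k+1}+\bigO{\eps}\normF{\vX_{k+1}},\qquad
 \YY=\bQQ^T\vX_{k+1}+\bigO{\epslo}\normF{\vX_{k+1}},\\
 \YY_t=(\bQQ^{(t)})^T\vX_{k+1}^{(t)}+\bigO{\epslo}\normF{\vX_{k+1}^{(t)}}.
\end{gather*}
\end{lemma}

\begin{proof}
The bounds for $\YY_t$ and $\YY$ follow from (F1). For the others, associate a matrix $\widetilde{\vU}$ with each vertex. At a leaf it is $\widehat{\vU}^{[\nu]}$. At an interior vertex it is the exact product
\[
 \widetilde{\vU}=\operatorname{diag}(\widetilde{\vU}',\widetilde{\vU}'')H,\qquad H=\bmat{H'\\H''},
\]
where primes refer to the children. On the rows below a vertex, define
\[
 E_1=\widetilde{\vU}^T\widetilde{\vU}-I,\quad
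 E_2=\widetilde{\vU}S-\vV,\quad
 E_3=\BB-\bmat{\bQQ&\vX_{k+1}}^T\widetilde{\vU}.
\]
If $\Delta\BB$ is the rounding error in forming $\BB$, then
\begin{align*}
 E_1&=H'^TE_1'H'+H''^TE_1''H''+(H^TH-I),\\
 E_2&=\bmat{E_2'\\E_2''}+\operatorname{diag}(\widetilde{\vU}',\widetilde{\vU}'')\Bigl(HS-\bmat{S'\\S''}\Bigr),\\
 E_3&=E_3'H'+E_3''H''+\Delta\BB.
\end{align*}
Measure $E_2$ relative to the global norm $\normF{\vV}$. Treat the two row blocks of $E_3$ separately, measuring the second relative to $\normF{\vX_{k+1}}$. By (F1) and (F2), each error is $\bigO{\eps}$ at a leaf. At an interior vertex it is at most $1+\bigO{\eps}$ times the sum of the children's errors, plus $\bigO{\eps}$. The tree has fewer than $2P$ vertices, so all these errors are $\bigO{\eps}$ at the root.

Each $H_\nu$ is a product of fewer than $P$ matrices of norm at most $1+\bigO{\eps}$. It is therefore computed with error $\bigO{\eps}$, and $\vU$ differs by $\bigO{\eps}$ from the matrix $\widetilde{\vU}$ at the root. This proves the bounds on $\vU$, $S$, $\TT$, and $J$. The bound on $\TT_t$ follows by applying (F1) to $\widehat\TT_t$, $\widehat\TT_tH_\nu$, and $\widehat{\vU}^{(t)}H_\nu$.
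\end{proof}

\subsection{Proof of Lemma~\ref{lem:fp}}

\begin{proof}
We prove by induction the additional statement that every block appended to $\GG_t$ differs from the corresponding block of the exact tile Gram matrix by at most $c_0\eps$. The polynomial $c_0$ is determined in step~4 and does not depend on earlier errors. At the start of iteration $k$, the induction hypothesis gives
\begin{equation}\label{eq:gramerr}
 \GG_t=(\bQQ^{(t)})^T\bQQ^{(t)}+\bigO{\eps}.
\end{equation}

\emph{Step 1: the first projection and the reduction.}
We have $\norm{\bQQ}\le1.23$. The assumed bound on $\RR_{1:k-1,k}$ and (F1) give \eqref{eq:V}; that bound is used nowhere else. Lemma~\ref{lem:fused} gives \eqref{eq:U}, \eqref{eq:Y}, and \eqref{eq:J}. For $k=1$, only the diagonal block of $\GG_t$ remains, and it is covered by (F1). For $k\ge2$, applying (F2) to $\TT$ gives \eqref{eq:ZL}. In particular, $\norm{\ZZ}\le1.01$ and $\norm L\le2$.

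\emph{Step 2: the proxy.}
Fix a node. By the choice of $\sigma$, the norm of $\bAA$ is bounded by a polynomial in $m$ and $n$. By \eqref{eq:gramerr} and Lemma~\ref{lem:fused},
\[
 \KK_t=(\bAA^{(t)})^T\bQQ^{(t)}+\Delta\KK_t.
\]
The first $r+s$ rows of $\Delta\KK_t$ are $\bigO{\eps}$, and its last $s$ rows are $\bigO{\epslo}$.

Let $\zeta$ be a column of $\ZZ$, let $b_t$ be the computed value of $\KK_t\zeta$, and let $f$ be the corresponding column of $\vF_0$. The norms of the $b_t$ are polynomially bounded. By (F1) and Lemma~\ref{lem:prune},
\begin{align*}
 \bAA^Tf-\bAA^T\bQQ^{[\nu]}\zeta
 &=\sum_t(\alpha_t-1)(\bAA^{(t)})^T\bQQ^{(t)}\zeta+\bigO{\eps}\\
 &=\sum_t(\alpha_t-1)b_t-\sum_t(\alpha_t-1)\Delta\KK_t\zeta+\bigO{\eps}.
\end{align*}
The first sum in the last line is $\bigO{\eps}$, and $\sum_t|\alpha_t-1|\le3g$. Hence the first $r+s$ entries of the difference are $\bigO{\eps}$, and the last $s$ entries are $\bigO{\epslo}$.

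We also have $\norm f\le2g\norm{\bQQ}\norm\zeta+\bigO{\eps}\le3g$. Therefore
\[
 \norm{\vF_0}^2\le9sg^2\le\frac{\beta}{2P}.
\]
The eigenvalues of $(\beta/P)I-\vF_0^T\vF_0$ lie in $[\beta/(2P),\beta/P]$, and this matrix is formed with error $\bigO{\eps}$. By (F3), its Cholesky factorization succeeds, with
\[
 D^TD=(\beta/P)I-\vF_0^T\vF_0+\bigO{\eps}.
\]
The node has the $r+4s\le4n$ rows needed for the padding. By (F2),
\[
 \vN^T\vN=I+\bigO{\eps},\qquad \bmat{\bAA&\vF_0}^T\vN=\bigO{\eps}.
\]
Since $\vF^{[\nu]}=\vF_0+\vN D+\bigO{\eps}$, it follows that
\[
 (\vF^{[\nu]})^T\vF^{[\nu]}=(\beta/P)I+\bigO{\eps},\qquad
 \bAA^T\vF^{[\nu]}=\bAA^T\vF_0+\bigO{\eps}.
\]
Summing over the nodes proves \eqref{eq:QF}--\eqref{eq:FF}. For \eqref{eq:XF}, first divide the last $s$ rows by $\sigma$. If $\vX_{k+1}^{[\nu]}\ne0$, then $\sigma^{-1}\le2\normF{\vX_{k+1}}$. Otherwise the node contributes no error to \eqref{eq:XF}.

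\emph{Step 3: normalization.}
The matrix $I+(\beta-2)L^TL$ has eigenvalues in $[1,4\beta]$ and is formed with error $\bigO{\eps}$. By (F3), its Cholesky factorization succeeds and \eqref{eq:M} holds. We now have
\begin{equation}\label{eq:norms}
 \norm{\bQQ},\ \norm{\vU},\ \norm{\ZZ},\ \norm L,\ \norm{M^{-1}}\le2,\qquad
 \norm{\vF},\ \norm M\le3\sqrt\beta.
\end{equation}
By (F4), a computed solution of a system with $M$ or $M^T$ has norm at most four times that of the right-hand side. Its residual is at most $\bigO{\eps}$ times that norm. Together with (F1), this proves \eqref{eq:Q}, \eqref{eq:R}, and \eqref{eq:next}. The polynomial bounds on $\Delta\vQ$ and $\norm{\vQ_k}$ depend only on \eqref{eq:norms}.

\emph{Step 4: the tile Gram matrices.}
Restricting \eqref{eq:Q} to a tile gives
\[
 (\bQQ^{(t)})^T\vQ_k^{(t)}
 =\Bigl((\bQQ^{(t)})^T\vU^{(t)}-(\bQQ^{(t)})^T\vF^{(t)}L+(\bQQ^{(t)})^T\Delta\vQ^{(t)}\Bigr)M^{-1}.
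\]
By Lemma~\ref{lem:fused}, (F1), (F4), and \eqref{eq:norms}, line~\ref{line:gram} computes this block with error at most $c_0\eps$ for a polynomial $c_0$. By (F1), the same holds for the new diagonal block.

The product $(\bQQ^{(t)})^T\vF^{(t)}$ is computed directly from the stored vectors, so this estimate uses only Lemma~\ref{lem:fused} and the norm bounds \eqref{eq:norms}. In particular, $c_0$ does not depend on the polynomial in \eqref{eq:gramerr}. We may thus fix $c_0$ first, and then choose $c$ to dominate all the error bounds and smallness conditions in steps 1--4. The same two polynomials serve in every iteration, which completes the induction.
\end{proof}

\end{document}
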